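# Finite-Size Diffusion Ambiguity Sets: Reverse KL Balls and a Bits-per-Sample Law for the Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-based Distributionally Robust Optimization (DRO) lets an adversary choose any diffusion model whose score-matching loss is within a budget. We determine which distributions this allows when the models have finite size. Our models are randomized programs of bounded length and running time, run on a polynomially fine time grid. Data are bounded, and distributions are compared through bounded Lipschitz losses that have short programs.

First, any model, however inaccurate, can be steered with polynomial overhead to imitate any target $\nu$. Its loss rises by at most $\mathrm{KL}(\bar P\|\nu)+\delta$, where $\bar P$ is the data law at the final noise level. Second, for every data law and budget, the ambiguity set is within $\delta$ of a reverse KL ball at all but $O(\delta^{-2}\log(1/\delta))$ scales of model size. The radius is the budget minus the least loss attainable at that size. Third, we compute this radius for $\ell$-bit models and $n$ samples, when $n$ is large, $\ell/n$ is bounded, and the data are diffuse and have a short accurate model. It equals the budget in excess of that model's training loss, plus $(\ell/n)\ln 2$. In this setting a few bits per sample, whatever the dimension, make every budget that admits the accurate model nearly vacuous.

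## 1 Introduction

An ambiguity set for DRO should contain the shifts that may occur and exclude those that cannot. Wen and Yang [1] proposed to learn this distinction with a diffusion model. Their method, D-DRO, maximizes the risk over all models whose denoising score-matching loss on the training set is at most a budget. The aim is a set that extends beyond the training support, stays faithful to the data, and has finitely many parameters.

The existing analyses [1, 2, 3] prove one inclusion. By the likelihood bound of Song et al. [4], the set lies in a reverse Kullback–Leibler (KL) ball whose radius is the budget minus the loss of the ideal score. This leaves three questions.

- **Which shifts does the set contain?** A robustness certificate needs an inclusion in the other direction.
- **What does finite size change?** If no available model approximates the true score, the known radius is large at every feasible budget.
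- **What does the budget mean on a finite sample?** The adversary is constrained by a training loss, which it can overfit.

We answer these questions for models limited by description length and running time, in the setting of Assumption 1. Our contributions are as follows. **(1)** We give a construction that steers an arbitrary model to imitate an arbitrary target, at a cost of one reverse KL divergence (Theorem 1). It yields out-of-distribution (OOD) certificates with no approximation assumption (Corollary 1). **(2)** We prove that, for every data law, the ambiguity set is close to a reverse KL ball at all but a dimension-free number of size scales (Theorem 2). **(3)** For diffuse data with a short accurate model, we find the radius of the empirical set, including its leading constant (Theorem 3). Appendix A discusses earlier work and the origin of our tools.

## 2 DRO and Ambiguity Modeling

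**Distributionally robust optimization.** All data laws live on the closed unit ball $\mathbb B\subset\mathbb R^d$. We write $\nu f$ for $\int f\,d\nu$, and $\log$ is the natural logarithm. Given losses $f(w,\cdot)$ and an ambiguity set $\mathcal A$, DRO solves
$$\min_w\ \sup_{\nu\in\mathcal A}\ \nu f(w,\cdot).$$

**Comparing ambiguity sets.** Let $\mathcal F$ be a finite class containing the losses of interest, for example those of all predictors with finite-precision weights. Put
$$d_{\mathcal F}(\mu,\nu)=\max_{f\in\mathcal F}|\mu f-\nu f|.$$
We write $\mathcal A\subset_\delta\mathcal A'$ if every member of $\mathcal A$ is within $\delta$ of a member of $\mathcal A'$. We write $\mathcal A\approx_\delta\mathcal A'$ if this holds in both directions. For nonempty sets, the two DRO objectives then differ by at most $\delta$ at every decision whose loss is in $\mathcal F$.

## 3 Method

### 3.1 Finite-Size Diffusion Ambiguity Modeling

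**Diffusion models.** We use signal-to-noise ratio as time, as in [5]. Fix integers $N\ge T\ge1$ and let $h=T/N$. A *denoiser* $m$ consists of maps $m_k:\mathbb R^d\to\mathbb R^d$ for $0\le k<N$, which may use fresh randomness at each call. For $X\sim P$ and independent standard Gaussians $Z_k$, the data path and the sampler start at $0$ and follow
$$Y_{k+1}=Y_k+hX+\sqrt h\,Z_k,\qquad \hat Y_{k+1}=\hat Y_k+h\,m_k(\hat Y_k)+\sqrt h\,Z_k .$$
Let $\Pi_D$ be the projection onto the ball of radius $D$, and let $\Pi=\Pi_1$. The generated law is $Q_m=\mathrm{Law}\,\Pi(\hat Y_N/T)$. Its target is
$$\bar P=\mathrm{Law}\,\Pi(Y_N/T)=\mathrm{Law}\,\Pi(X+T^{-1/2}Z).$$
The likelihood-weighted denoising score-matching loss is
$$J_P(m)=\frac h2\sum_{k<N}\mathbb E|X-m_k(Y_k)|^2 .$$

**Model size.** Fix a language of self-delimiting binary programs that operate on real numbers. Arithmetic, comparisons, square roots, exponentials and Gaussian draws have unit cost. The language has loops and subroutines, and a literal string of $j$ bits costs $j+O(\log j)$ bits. Let $\mathcal M(\ell,s)$ be the denoisers with programs of at most $\ell$ bits that use at most $s\ge1$ operations per call. There are at most $2^\ell$ of them. A network with finite-precision weights is such a program.

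**Diffusion ambiguity set.** For a budget $b$, define
$$\mathcal A_P(\ell,s,b)=\{Q_m: m\in\mathcal M(\ell,s),\ J_P(m)\le b\},\qquad L_P(\ell,s)=\min_{m\in\mathcal M(\ell,s)}J_P(m).$$
D-DRO corresponds to taking for $P$ the empirical law $P_n$ of the training sample. We compare these sets with the reverse KL balls
$$\mathcal B_P(\epsilon)=\{\nu:\mathrm{KL}(\bar P\|\nu)\le\epsilon\},$$
which are empty for $\epsilon<0$. In this notation the known inclusion is $\mathcal A_P(\ell,s,b)\subset\mathcal B_P(b-I_P)$, where $I_P$ is the mutual information between $X$ and its path.

### 3.2 Steering Algorithm

Suppose that we have a denoiser $m$ and want to generate $\nu$. The laws $Q_m$ and $\nu$ may be almost singular, so reweighting $Q_m$ is not enough. Storing samples of $\nu$ is not enough either, because it ruins the loss. Algorithm 1 combines the two. It retains a reweighted part of the model, which controls the loss, and places the remaining mass on stored points.

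> **Algorithm 1 (Steer).** *Input:* a denoiser $m$, a target $\nu$, a tolerance $\delta$.
>
> 1. Delay $m$ slightly in time and average it over Brownian bridges. This gives a Lipschitz denoiser $\bar m$. Let $Q=Q_{\bar m}$.
> 2. Solve a log-optimal portfolio problem over the losses. This gives a weight $g$ with $\alpha=Qg\le1$, and a uniform law $\pi$ on a few points, such that $gQ+(1-\alpha)\pi$ imitates $\nu$.
> 3. Guide $\bar m$ by rollouts toward the law $gQ/\alpha$.
> 4. In the first steps, divert mass $1-\alpha$ to a region that data paths almost never visit. In the last step, send it to $\pi$.

Up to small errors, Step 3 raises the loss by at most $-\bar P\log g+\log\alpha$ and Step 4 by at most $\log(1/\alpha)$. Step 2 ensures that their sum is at most $\mathrm{KL}(\bar P\|\nu)$. Details are in Appendix C.

## 4 Analysis

Throughout, $C$ is a sufficiently large universal constant.

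**Assumption 1.** We have $0<\delta\le1/2$ and $\lambda\ge1$. The class $\mathcal F$ consists of $\lambda$-Lipschitz functions $\mathbb B\to[0,1]$ and is closed under $f\mapsto1-f$. Each member has a deterministic program with at most $\ell_{\mathcal F}$ bits and $\ell_{\mathcal F}$ operations. The grid satisfies $N\ge(dT\lambda/\delta)^C$.

Our overheads in length and time are
$$a=(d\,\ell_{\mathcal F}\log N/\delta)^C,\qquad \kappa=(N\ell_{\mathcal F})^C .$$

**Theorem 1 (Steering).** *Under Assumption 1, for every $m\in\mathcal M(\ell,s)$ and every law $\nu$ on $\mathbb B$, there is $m'\in\mathcal M(\ell+a,\kappa s)$ such that $d_{\mathcal F}(Q_{m'},\nu)\le\delta$ and*
$$J_P(m')\le J_P(m)+\mathrm{KL}(\bar P\|\nu)+\delta\qquad\text{for every data law }P .$$

The proof is in Appendix D.1. No accuracy or regularity of $m$ is needed, and the scores of $P$ and $\nu$ may be intractable. With $\nu=\bar P$, the theorem says that every model can be made to imitate the data at almost no cost in loss.

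**Corollary 1 (OOD Certificate).** *Under Assumption 1, let $P_n$ be the empirical law of $n\ge\ell_{\mathcal F}\delta^{-C}$ independent samples from $P$. With probability at least $1-\delta$, for all $\ell,s,\epsilon$ and all $m\in\mathcal M(\ell,s)$,*
$$\mathcal B_P(\epsilon)\subset_\delta\mathcal A_{P_n}\big(\ell+a,\ \kappa s,\ J_{P_n}(m)+\epsilon+\delta\big).$$

Thus the D-DRO value bounds, up to $\delta$, the risk under every shift in $\mathcal B_P(\epsilon)$. The reference model $m$ may be trained on the same sample, and the required $n$ does not depend on its size.

**Theorem 2 (Shape of the Ambiguity Set).** *Under Assumption 1, fix any $P$, $b$, $\ell_0$ and $s_0\ge1$. Put $\ell_j=\ell_0+ja$ and $s_j=\kappa^js_0$. For all but at most $C\delta^{-2}\log(1/\delta)$ integers $j\ge0$,*
$$\mathcal A_P(\ell_j,s_j,b)\ \approx_\delta\ \mathcal B_P\big(b-L_P(\ell_j,s_j)\big).$$

The proof is in Appendix D.2. We do not assume that the optimal loss is near $I_P$, or that it levels off as the size grows. The number of exceptions depends only on $\delta$. Hence, for fixed $\delta$, a good scale occurs within polynomial overhead of any feasible model.

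At a good scale, finite size affects the robust objective only through one number, the radius. The nonconvex inner maximization then has, up to $\delta$, the value of a classical problem with a one-dimensional dual (Lemma 1). The theorem applies in particular to $P=P_n$. Our last result identifies the radius in that case, with no exceptional scales.

**Theorem 3 (Radius of the Empirical Set).** *Under Assumption 1, fix $P$ and $m_0\in\mathcal M(\ell_0,s_0)$. Suppose that every axis-parallel cube of side $d\delta^{-C}T^{-1/2}$ has $P$-mass at most $\delta^C/n$. Suppose also that*
$$\ell_0+a\le\delta^Cn,\qquad \ell_0+a\le\ell\le n\log_2(1/\delta),\qquad s\ge\kappa(s_0+n).$$
*Draw $n$ independent samples from $P$ and put*
$$\hat\epsilon=b-J_{P_n}(m_0)+\frac{\ell\ln2}{n}.$$
*With probability at least $1-\delta$, the following hold for all $b$.*

1. *$\mathcal B_P(\hat\epsilon-\delta)\subset_\delta\mathcal A_{P_n}(\ell,s,b)$.*
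2. *If $m_0$ is accurate, meaning that $J_P(m_0)\le I_P+\delta^C$, then also $\mathcal A_{P_n}(\ell,s,b)\subset_\delta\mathcal B_P(\hat\epsilon+\delta)$.*

The proof is in Appendix D.3. The adversary uses its bits to recognize the training points, which lowers its training loss. It then spends the saving on a distribution shift.

Recognizing the points is much cheaper than storing them. With $\ell=\lfloor n\log_2(1/\delta)\rfloor$ bits or more, and any budget $b\ge J_{P_n}(m_0)$, part 1 and Lemma 1(i) put every law on $\mathbb B$ within $3\delta$ of the ambiguity set. For accurate $m_0$, the theorem also gives the correction. To obtain radius $\epsilon$, one should choose
$$b=J_{P_n}(m_0)+\epsilon-(\ell/n)\ln2 .$$
This budget can exclude the accurate model itself and still certify every shift in $\mathcal B_P(\epsilon-\delta)$.

## 5 Example

Let $P$ be uniform on $\{\pm d^{-1/2}\}^d$. Its posterior mean $m_0(y)=d^{-1/2}\tanh(d^{-1/2}y)$, taken coordinatewise, has a short program. The I-MMSE identity [6] and monotonicity of the mean squared error give $J_P(m_0)\le I_P+h/2$. If $T\ge d^3\delta^{-2C}$, both parts of Theorem 3 apply whenever $(\ell_0+a)\delta^{-C}\le n\le\delta^C2^d$.

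Let $\mathcal F$ contain $f(x)=\max\{0,1-2|x|\}$, which detects outputs near the origin, far from all data. Since $\bar Pf\le4d/T$, Lemma 1 shows that its worst-case mean over $\mathcal B_P(\epsilon)$ tends to $1-e^{-\epsilon}$ as $\delta\to0$. At the smallest budget that admits $m_0$, the D-DRO value is therefore
$$1-2^{-\ell/n}+o(1)$$
with high probability. With one bit per training point, the adversary can send half of its mass away from the data.

## 6 Conclusion

Under Assumption 1, and apart from boundedly many size scales, a finite-size diffusion ambiguity set acts on the losses as a reverse KL ball. Under the hypotheses of Theorem 3, each bit of model per training sample adds $\ln2$ to its radius.

These results concern all programs of a given size, with every denoising step adjustable. A fixed architecture, a coarse grid or a local optimizer may reach fewer distributions. Where our characterization holds, any preference for realistic shifts beyond that of a reverse KL ball must come from such further restrictions. We do not know whether the exceptional scales in Theorem 2 can be removed.

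## A Related Work

### A.1 Distributionally Robust Optimization

Reverse KL balls and their scalar dual are classical, and Van Parys et al. [7] prove a statistical optimality property for them. Generative adversaries appear in [8], in the loss-constrained sets of [1, 2, 3], and in the Sinkhorn-constrained sets of [9]. The guarantees in this line concern outer bounds and the convergence of optimization. We know of no earlier inner inclusion for finite-size diffusion models without score approximation, and no earlier formula for the empirical radius.

### A.2 Generative Models and Indistinguishability

Standard sampling guarantees, such as [10], assume an accurate score. Montanari and Vu [5] study intractable scores. They modify efficient drifts, with almost no change in loss, so that sampling fails. They also give a drift that samples correctly but has a poor loss. Theorem 1 preserves the loss while making the output correct for a prescribed class of losses. Farghly et al. [11] show that small empirical and population score errors together require very large samples. Theorem 3 measures the effect of overfitting well before memorization.

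Several of our tools come from elsewhere.

- Guidance by a weight is Doob's transform. It is used with discriminators in [12, 13].
- Lemma 8 applies the principle that a distinguisher yields a better predictor. This goes back to Yao's next-bit argument, and appears for language models in [14, 15].
- Lemma 4 is in the spirit of dense model theorems [16]. It uses the optimality condition for log-optimal portfolios [17] and greedy mixtures [18].
- Counting exceptional model sizes is an idea of [19]. Here the range of the loss grows with the dimension, and Theorem 1 is what makes the count dimension-free.
- Lemma 9 uses linear-algebraic membership filters [20, 21]. Lemma 10 is the standard coding argument [22].

## B Preliminaries

The notation $O(\cdot)$ hides universal constants. A quantity is *polynomial* if it is at most $(dT\lambda/\delta)^{O(1)}$. By Assumption 1, each polynomial quantity below, multiplied by $N^{-1/2}\log^2N$, is at most $\delta^2$. Since $\delta\le1/2$, applying a result at a tolerance $\eta=\delta^{O(1)}$ only enlarges $C$. We write $a_\eta,\kappa_\eta$ for the overheads at tolerance $\eta$.

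We use Pinsker's inequality and four standard facts.

**(B1)** For bounded $\phi$, we have $\mu\phi\le\mathrm{KL}(\mu\|\nu)+\log\nu e^\phi$.

**(B2)** Start a chain with kernels $\mathcal N(y+hu_k(y),hI)$ and the sampler of $m$ from the same point. The KL divergence from the first path law to the second is at most $\frac h2\sum_k\mathbb E|u_k-m_k|^2$, with expectations along the first chain. This follows from the chain rule and, for randomized $m$, convexity.

**(B3)** Let $\gamma_v=\mathcal N(v,I)$, $\gamma=\gamma_0$ and $e_v=d\gamma_v/d\gamma$. For $|v|\le1$,
$$\|e_v-1-\langle v,\cdot\rangle\|^2_{L^2(\gamma)}=e^{|v|^2}-1-|v|^2\le|v|^4 .$$

**(B4)** For $f\in\operatorname{conv}\mathcal F$ and laws $\mu,\nu$, some average $\tilde f$ of $k$ members of $\mathcal F$ satisfies $(\mu+\nu)|f-\tilde f|\le k^{-1/2}$. To see this, sample the members independently from the mixing weights of $f$.

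For $f\in\operatorname{conv}\mathcal F$, $\epsilon\ge0$ and $c>\max f$, define
$$R_P(\epsilon,f)=\max_{\nu\in\mathcal B_P(\epsilon)}\nu f,\qquad \Psi_P(c)=c-\exp\big(\bar P\log(c-f)-\epsilon\big).$$

**Lemma 1 (Reverse KL balls).**

*(i) Every law is within $e^{-\epsilon}$ of $\mathcal B_P(\epsilon)$. If $0\le\epsilon<\epsilon'$, every member of $\mathcal B_P(\epsilon')$ is within $\sqrt{(\epsilon'-\epsilon)/2}$ of $\mathcal B_P(\epsilon)$.*

*(ii) We have $R_P(\epsilon,f)\le\Psi_P(c)$ for all $c>\max f$. If $0<\eta\le\min\{\epsilon,1\}$, some $c\in[\max f+\eta,\,1+1/\eta]$ satisfies $\Psi_P(c)\le R_P(\epsilon,f)+\eta$.*

*(iii) The distance from a law $Q$ to $\mathcal B_P(\epsilon)$ is $\max_{f\in\operatorname{conv}\mathcal F}\,(Qf-R_P(\epsilon,f))$.*

*Proof.* (i) The law $e^{-\epsilon}\bar P+(1-e^{-\epsilon})\nu$ always lies in $\mathcal B_P(\epsilon)$. For $\nu\in\mathcal B_P(\epsilon')$, so does $(\epsilon/\epsilon')\nu+(1-\epsilon/\epsilon')\bar P$. Its distance from $\nu$ is at most $(1-\epsilon/\epsilon')\sqrt{\epsilon'/2}\le\sqrt{(\epsilon'-\epsilon)/2}$.

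(ii) The first claim is (B1) with $\phi=\log(c-f)$. For the second, put $z(c)=c-\Psi_P(c)$ and $M(c)=z(c)\,\bar P[1/(c-f)]$. The function $M$ is continuous, and $M(1+1/\eta)\le e^{-\epsilon}(1+\eta)\le1$. Take the least $c$ in the stated interval with $M(c)\le1$. Then $M(c)=1$ or $c=\max f+\eta$.

Let $\nu$ be the measure $z(c)\bar P/(c-f)$ plus an atom of mass $1-M(c)$ at a maximizer of $f$. Then $\mathrm{KL}(\bar P\|\nu)\le\epsilon$ and $\nu(c-f)\le z(c)+\eta$, as required.

(iii) The ball is convex and weakly compact. Apply the minimax theorem and the symmetry of $\mathcal F$. ∎

**Lemma 2 (Empirical balls).** *Let $\eta\le1/2$, and let $n$ exceed a large constant times $\ell_{\mathcal F}\eta^{-10}$. With probability at least $1-\eta$, for all $\epsilon$,*
$$\mathcal B_P(\epsilon)\subset_{3\eta}\mathcal B_{P_n}(\epsilon+\eta)\quad\text{and}\quad\mathcal B_{P_n}(\epsilon)\subset_{3\eta}\mathcal B_P(\epsilon+\eta).$$

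*Proof.* Let $U$ be the supremum of $|(\bar P_n-\bar P)\log(c-f)|$ over $f\in\operatorname{conv}\mathcal F$ and $c\in[\max f+\eta,1+1/\eta]$. By Jensen's inequality, $\mathbb EU$ can only increase if we replace $\bar P_n$ by the empirical law of $n$ samples from $\bar P$. Symmetrization, contraction and $|\mathcal F|\le2^{\ell_{\mathcal F}}$ then give
$$\mathbb EU=O\big(\eta^{-2}\sqrt{\ell_{\mathcal F}/n}\big)\le\eta^3 .$$
So $U\le\eta^2$ with probability at least $1-\eta$. On this event $|\Psi_P-\Psi_{P_n}|\le2\eta$ on the stated range, at every nonnegative radius. For $\epsilon\ge0$, Lemma 1(ii) gives $|R_P(\epsilon+\eta,f)-R_{P_n}(\epsilon+\eta,f)|\le3\eta$. Lemma 1(iii) finishes the proof. ∎

## C Details of Algorithm 1

### C.1 Smoothing the Denoiser

Let $k_1=\lceil\delta/h\rceil$. Set $\bar m_k=0$ for $k<k_1$. For $k\ge k_1$, set
$$\bar m_k(y)=\mathbb E\,\Pi m_{k-k_1}\big(\theta y+\sqrt{\theta k_1h}\,Z\big),\qquad\theta=1-k_1/k. \tag{1}$$

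**Lemma 3.** *The denoiser $\bar m$ is deterministic, bounded by $1$ and $\delta^{-1/2}$-Lipschitz. For every $P$, we have $J_P(\bar m)\le\min\{J_P(m)+\delta,\,2T\}$.*

*Proof.* Convolving a map bounded by $1$ with $\mathcal N(0,\sigma^2I)$ makes it $1/\sigma$-Lipschitz. So the Lipschitz constant is at most $\sqrt{\theta/(k_1h)}\le\delta^{-1/2}$.

Given $X$ and $Y_k=y$, the state $Y_{k-k_1}$ has the Gaussian law in (1), which does not depend on $X$. Jensen's inequality gives
$$\mathbb E|X-\bar m_k(Y_k)|^2\le\mathbb E|X-m_{k-k_1}(Y_{k-k_1})|^2 .$$
The first $k_1$ steps cost at most $k_1h/2\le\delta$. The bound $2T$ follows from $|X-\bar m_k|\le2$. ∎

### C.2 Choosing the Weight

**Lemma 4.** *For any laws $Q,\nu$ on $\mathbb B$, there are an $O(\lambda\delta^{-3})$-Lipschitz function $g:\mathbb B\to[\delta/3,2/\delta]$ and a uniform law $\pi$ on a list of $O(\ell_{\mathcal F}\delta^{-2})$ points such that:*

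1. *$g$ is an expression of size $\delta^{-O(1)}$ in members of $\mathcal F$, and $\alpha:=Qg\le1$;*
2. *$-\mu\log g\le\mathrm{KL}(\mu\|\nu)+\delta$ for every law $\mu$;*
3. *$d_{\mathcal F}(gQ+(1-\alpha)\pi,\ \nu)\le4\delta$.*

*Proof.* Let $\mathcal G$ consist of the functions
$$\phi=\frac{\delta+(c-\tilde f)_+}{\delta+\nu(c-\tilde f)_+},$$
where $c\in[0,1]$ and $\tilde f$ is an average of $\lceil\delta^{-4}\rceil$ members of $\mathcal F$. Each has $\nu\phi=1$, takes values in $[\delta/2,2/\delta]$, and is $\lambda/\delta$-Lipschitz. The choice $c=0$ gives $\phi=1$.

Start from $\Phi=1$. While some $\phi\in\mathcal G$ has $Q(\phi/\Phi)>1+\delta$, replace $\Phi$ by $(1-\theta)\Phi+\theta\phi$, where $\theta=\delta^5/32$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, each update raises $Q\log\Phi$ by at least
$$\theta\delta-16\theta^2\delta^{-4}=\delta^6/64 .$$
As $Q\log\Phi\le\log(2/\delta)$, the process stops after $\delta^{-O(1)}$ updates.

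Put $g=1/((1+\delta)\Phi)$. Then $Q(g\phi)\le1$ for all $\phi\in\mathcal G$, which proves claim 1. Claim 2 follows from (B1) applied to $\log\Phi$, because $\nu\Phi=1$.

For claim 3, take $f\in\operatorname{conv}\mathcal F$ and $c=\max f$. By (B4), choose $\tilde f$ with $(Q+\nu)|f-\tilde f|\le\delta^2$. The inequality $Q(g\phi)\le1$ gives $Q[g(c-\tilde f)_+]\le\nu(c-\tilde f)_++\delta$. Hence $Q[g(c-f)]\le\nu(c-f)+3\delta$, that is,
$$Q(gf)+(1-\alpha)\max f\ge\nu f-3\delta .$$
By the minimax theorem, a single law $\pi_0$ satisfies $Q(gf)+(1-\alpha)\pi_0f\ge\nu f-3\delta$ for all $f\in\mathcal F$. The symmetry of $\mathcal F$ makes this bound two-sided. By Hoeffding's inequality, some empirical law $\pi$ of $O(\ell_{\mathcal F}\delta^{-2})$ samples from $\pi_0$ is within $\delta$ of $\pi_0$. ∎

### C.3 Guidance and Its Loss

Let $m$ be any denoiser and let $g:\mathbb B\to[1,K]$ be measurable. Put
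$$H_k(y)=\mathbb E\big[g(\Pi(\hat Y_N/T))\mid\hat Y_k=y\big].$$
When the call $m_k(y)$ returns $u$, define
$$\rho(z)=\frac{H_{k+1}(y+hu+\sqrt hz)}{H_k(y,u)},\qquad\beta=\mathbb E[Z\rho(Z)],\qquad m^g_k(y)=u+\frac{\beta}{\sqrt h}.$$
Here $H_k(y,u)$ is the constant that makes $\gamma\rho=1$. Note that $1/K\le\rho\le K$, and that rescaling $g$ does not change $m^g$.

**Lemma 5.** *Let $D\ge1$, $2D\sqrt h\le1$ and $J=J_P(m)<\infty$. Then*
$$J_P(\Pi_Dm^g)\le J-\bar P\log g+\log Q_mg+16D^2T\sqrt{K(J+\log K)/N}.$$

*Proof.* Condition on $X=x$, $Y_k=y$ and $u$. Put $\mu=\sqrt h(x-u)$, $\sigma_k=\|\rho-1\|_{L^2(\gamma)}$ and
$$G_k=\mathrm{KL}(\gamma_\mu\|\rho\gamma)=|\mu|^2/2-\gamma_\mu\log\rho .$$
For $z\sim\gamma_\mu$, the point $y+hu+\sqrt hz$ has the conditional law of $Y_{k+1}$. Jensen's inequality gives $\mathbb E_u\log H_k(y,u)\le\log H_k(y)$. Telescoping, we obtain
$$\sum_k\mathbb EG_k\le J-\bar P\log g+\log Q_mg\le J+\log K. \tag{2}$$

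For $|v|\le1$, facts (B1) and (B3) give
$$\gamma_\mu\log\rho\le\tfrac12|\mu-v|^2+\gamma_v\rho-1\le\tfrac12|\mu-v|^2+\langle v,\beta\rangle+|v|^2\sigma_k .$$
Thus $G_k\ge\langle v,\mu-\beta\rangle-|v|^2/2-|v|^2\sigma_k$. Let $v$ be the projection of $\mu-\beta=\sqrt h(x-m^g_k(y))$ onto the ball of radius $2D\sqrt h$. Then $\langle v,\mu-\beta\rangle\ge|v|^2$ and $\sqrt h\,|x-\Pi_Dm^g_k(y)|\le|v|$. Therefore
$$\tfrac h2|x-\Pi_Dm_k^g(y)|^2\le G_k+4D^2h\,\sigma_k. \tag{3}$$

It remains to bound $\sigma_k$. Use $\|\sqrt p-\sqrt q\|_2^2\le\mathrm{KL}(p\|q)$ and the triangle inequality through $\gamma_\mu$ to get
$$\sigma_k^2\le4K\|\sqrt\rho-1\|_{L^2(\gamma)}^2\le8K\big(G_k+|\mu|^2/2\big).$$
By (2), $\sum_k\mathbb E\sigma_k^2\le16K(J+\log K)$. Now sum (3), and apply (2) and the Cauchy–Schwarz inequality. ∎

**Implementation.** Given $y$ and $u$, run $M$ independent rollouts of the sampler. Let $Z^i$ be their first noise vectors and $g_i$ their terminal weights. Estimate $\beta$ by $\hat\beta=\sum_ig_iZ^i/\sum_ig_i$. Since $\sum_ig_i\ge M$, and $\beta$ minimizes $v\mapsto\mathbb E[g_1|Z^1-v|^2]$,
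$$\mathbb E|\hat\beta-\beta|^2\le\mathbb E\big[g_1^2|Z^1-\beta|^2\big]/M\le K^2d/M. \tag{4}$$
If two denoisers bounded by $D$ have mean squared distance at most $\zeta$ at every input, their losses differ by at most $2DT\sqrt\zeta$.

Take $D=1$. If $K$ is polynomial and $J_P(m)\le2T+\log(1/\delta)$, we obtain a program $m^+$ with
$$J_P(m^+)\le J_P(m)-\bar P\log g+\log Q_mg+\delta/2. \tag{5}$$
It uses $N^{O(1)}$ operations and calls to $m$ and $g$. Its length is the sum of their lengths plus $O(\log N)$.

### C.4 The Law of the Guided Sampler

The exact reweighted chain has non-Gaussian steps, whereas guidance can only shift their means. For smooth inputs the difference is small.

**Lemma 6.** *Let $m$ be deterministic, bounded by $1$ and $\Lambda$-Lipschitz, with $\Lambda\ge1$. Let $g:\mathbb B\to[1,K]$ be $\lambda_g$-Lipschitz. Put $\Gamma=3\lambda_g+2K\sqrt\Lambda$ and assume $h\le\Gamma^{-2}$. Then $|m^g_k|\le1+\Gamma$, and*
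$$\mathrm{KL}\big(Q_{m^g}\,\big\|\,gQ_m/Q_mg\big)=O\big(K\Gamma^6dT\sqrt h\big).$$

*Proof.* **Step 1: each $H_k$ is $\Gamma$-Lipschitz.** If $(N-k)h\Lambda\le1$, running two samplers with the same noise gives the constant $e\lambda_g$.

Otherwise let $j=\lfloor1/(h\Lambda)\rfloor$, so that $1/(2\Lambda)\le jh\le1/\Lambda$. Start $\hat Y$ from $y$ at step $k$, and consider the process
$$\hat Y_{k+i}+(1-i/j)(y'-y),\qquad0\le i\le j .$$
It starts at $y'$ and ends at $\hat Y_{k+j}$. Its drift differs from the value of $m$ at its own position by at most $3\Lambda|y-y'|$. By (B2) and Pinsker's inequality, the laws at step $k+j$ of the samplers started from $y$ and $y'$ are within $\frac32\sqrt\Lambda|y-y'|$ in total variation. This proves the claim.

The Gaussian Poincaré inequality now gives $|\beta|\le\|\rho-1\|_{L^2(\gamma)}\le\Gamma\sqrt h$. Hence $|m^g_k|\le1+\Gamma$.

**Step 2: $\rho$ is nearly affine.** Let
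$$E_k=\sup_y\|\rho-1-\langle\beta,\cdot\rangle\|_{L^2(\gamma)} .$$
The norm here is the distance from $\rho$ to the affine functions. Now take $j=\lceil h^{-1/2}\rceil$, so that $jh\le1$. For $k\le N-j$, compare the sampler started from $y$ with
$$Y^\circ=y+h\sum_{i<j}m_{k+i}(y)+\sqrt h\sum_{i<j}Z_{k+i}.$$
For $i\le j$ we have $\|\hat Y_{k+i}-y\|_{L^2}\le2\sqrt{jhd}$. Therefore
$$\|H_{k+j}(\hat Y_{k+j})-H_{k+j}(Y^\circ)\|_{L^2}\le2\Gamma\Lambda\sqrt d\,(jh)^{3/2}.$$

The variable $H_{k+j}(Y^\circ)$ is a function of $j^{-1/2}\sum_iZ_{k+i}$, with variance at most $\Gamma^2jh$. Conditioning on $Z_k$ multiplies its Hermite component of degree $p$ by $j^{-p/2}$. So its conditional expectation is within $\Gamma\sqrt{h/j}$ of an affine function of $Z_k$. Since $H_k(y)\rho(Z_k)=\mathbb E[H_{k+j}(\hat Y_{k+j})\mid Z_k]$ and $H_k\ge1$,
$$E_k\le2\Gamma\Lambda\sqrt d\,(jh)^{3/2}+\Gamma\sqrt{h/j}=O\big(\Gamma\Lambda\sqrt d\,h^{3/4}\big).$$
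For the remaining indices, of which there are fewer than $j$, use $E_k\le\Gamma\sqrt h$. Altogether $\sum_kE_k^2=O(\Gamma^2\Lambda^2dT\sqrt h)$.

**Step 3: comparison.** The chain whose noise at each step has law $\rho\gamma$ outputs exactly $gQ_m/Q_mg$. The sampler of $m^g$ uses $\gamma_\beta$ instead. By (B3),
$$\mathrm{KL}(\gamma_\beta\|\rho\gamma)\le\gamma\big[(e_\beta-\rho)^2/\rho\big]\le2K\big(E_k^2+\Gamma^4h^2\big).$$
Sum over $k$ by the chain rule, and use $\Lambda\le\Gamma^2$. ∎

### C.5 Adding the Stored Points

A denoiser sees only its current state, so it cannot toss one coin and remember the result. We record the coin in the position of the sampler.

**Lemma 7.** *Let $m$ be bounded by a polynomial $D\ge1$. Let $\alpha\in(0,1]$, and let $\pi$ be uniform on $x_1,\dots,x_r\in\mathbb B$. There is a denoiser $m'$, making at most one call to $m$, such that for every $P$,*
$$J_P(m')\le J_P(m)+\log(1/\alpha)+O(\delta),\qquad d_{\mathcal F}\big(Q_{m'},\,\alpha Q_m+(1-\alpha)\pi\big)=O(\delta).$$

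*Proof.* Put
$$k_0=\lceil\delta^2/(D^2h)\rceil,\quad\tau=k_0h,\quad A=\big\lceil DT+4\sqrt{T\log N}\big\rceil,\quad v=2A/\tau,$$
$$\psi(t,u)=\log\big(\alpha+(1-\alpha)e^{vu-v^2t/2}\big).$$
Then $\tau\le2\delta^2/D^2$ and $v^4\sqrt h\le\delta$. Direct differentiation gives
$$\psi_t+\tfrac12\psi_{uu}+\tfrac12\psi_u^2=0,\qquad|\psi_u|\le v,\quad|\psi_{uu}|\le v^2,\quad|\psi_{ut}|\le v^3 .$$
Split the line into $r$ intervals of equal $\mathcal N(2A,(N-1)h)$-probability. Let $i(y)$ index the interval containing the first coordinate $y^1$, and let $\mathbf e_1$ be the first basis vector. Define
$$m'_k(y)=\begin{cases}\psi_u(kh,y^1)\,\mathbf e_1,&k<k_0,\\ m_k(y),&k\ge k_0,\ y^1\le A,\\ 0,&k_0\le k<N-1,\ y^1>A,\\ (Tx_{i(y)}-y)/h,&k=N-1,\ y^1>A.\end{cases}$$

**Loss.** Let $U_t=tX^1+B_t$ interpolate the first coordinate of the data path, where $B$ is a Brownian motion. Itô's formula gives
$$\int_0^\tau\mathbb E\big[X^1\psi_u-\tfrac12\psi_u^2\big](t,U_t)\,dt=\mathbb E\psi(\tau,U_\tau)\ge\log\alpha .$$
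By the derivative bounds, the left Riemann sum differs from this integral by $O(v^4\sqrt h)$. So the first $k_0$ steps cost at most $\tau/2+\log(1/\alpha)+O(\delta)$.

At each later step, $\Pr(Y_k^1>A)\le N^{-8}$. The third case of the definition adds at most $TN^{-8}$ to the loss. By the Cauchy–Schwarz inequality, the fourth adds $O((T^2+dT)h^{-1}N^{-4})=O(\delta)$.

**Output.** Let $V=0$ with probability $\alpha$, and $V=v$ otherwise. The process $tV+B_t$ has density $e^{\psi(t,U_t)}$ with respect to Wiener measure up to time $t$. So it has the law of the diffusion $dU=\psi_u(t,U)\,dt+dB$. By Girsanov's theorem and the derivative bounds, its KL divergence from the Euler scheme on $[0,\tau]$ is $O(v^6h)$. Hence the state at step $k_0$ is within $O(\delta)$ in total variation of
$$\alpha\,\mathcal N(0,\tau I)+(1-\alpha)\,\mathcal N(2A\mathbf e_1,\tau I).$$

By (B2), the first component is within $\delta$ in total variation of the law of the sampler of $m$ at step $k_0$. That sampler stays in $\{y^1\le A\}$ except with probability $N^{-7}$. So this component outputs $Q_m$, up to $O(\delta)$.

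The second component moves with zero drift. It stays in $\{y^1>A\}$ through step $N-1$, except with probability $N^{-7}$. Up to that error, it outputs $\Pi(x_i+\sqrt hZ/T)$ with $i$ uniform. This law is within $\lambda\sqrt{dh}\le\delta$ of $\pi$. ∎

## D Theorem Proofs

### D.1 Proof of Theorem 1 and Corollary 1

It suffices to obtain errors $O(\delta)$. Take $\bar m$ from Lemma 3. Take $g,\alpha,\pi$ from Lemma 4, with $Q=Q_{\bar m}$. After rescaling $g$, Lemmas 5 and 6 apply with $K=O(\delta^{-2})$ and the polynomial radius $D=1+\Gamma$. At this radius the projection does nothing. Hence
$$J_P(\bar m^g)\le J_P(m)-\bar P\log g+\log\alpha+O(\delta),\qquad\mathrm{TV}\big(Q_{\bar m^g},\,gQ/\alpha\big)=O(\delta). \tag{6}$$

**A program for $\bar m^g$.** On input $(k,y)$, run $M$ rollouts of $\bar m$ and return
$$\Pi_D\left(\frac{\sum_ig_i\,(\hat Y^i_{k+1}-y)}{h\sum_ig_i}\right).$$
By (4), the mean squared error is at most $K^2d/(hM)$. Within the rollouts, replace each expectation (1) by an average of $M_1$ fresh draws. By (B2), this changes the joint law of the rollouts by at most $\sqrt{MT/M_1}$ in total variation. The mean squared error therefore grows by at most $4D^2\sqrt{MT/M_1}$.

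Suitable $M,M_1\le N^{O(1)}$ give a program $\tilde m$, bounded by $D$, whose mean squared error is at most $(\delta/(DT))^2$ at every input. Its loss is within $2\delta$ of that of $\bar m^g$. By (B2), its output law is within $\delta$ of that of $\bar m^g$ in total variation. Thus (6) also holds for $\tilde m$.

**Adding the points.** Apply Lemma 7 to $\tilde m,\alpha,\pi$. The output of the resulting $m'$ is within $O(\delta)$ of $gQ+(1-\alpha)\pi$, and hence of $\nu$. The terms in $\log\alpha$ cancel, so Lemma 4 gives
$$J_P(m')\le J_P(m)-\bar P\log g+O(\delta)\le J_P(m)+\mathrm{KL}(\bar P\|\nu)+O(\delta).$$
No part of the construction depends on $P$.

**Size.** Round the constants in $g$, and the number $\alpha$, so that $g$ and $\alpha$ change by at most $\delta^2/10$ and $\alpha\le1$ still holds. Round the stored points, within $\mathbb B$, to accuracy $\delta/\lambda$. Round the interval endpoints so that the interval probabilities change by at most $\delta$ in total. Each bound above changes by $O(\delta)$.

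The program contains one copy of $m$. The rest consists of $\delta^{-O(1)}$ members of $\mathcal F$, the rounded constants and loop bounds, which take at most $a$ bits. The running time is at most $\kappa s$. This proves Theorem 1.

For Corollary 1, apply Lemma 2 and then Theorem 1 for the law $P_n$, both at tolerance $\delta/4$. ∎

### D.2 Proof of Theorem 2

**Lemma 8.** *Under Assumption 1, let $m\in\mathcal M(\ell,s)$ have finite loss. Then $Q_m$ is within $\delta$ of $\mathcal B_P(\epsilon)$, where $\epsilon=J_P(m)-L_P(\ell+a,\kappa s)+\delta$.*

*Proof.* Note that $\epsilon\ge\delta$. The zero denoiser has loss at most $T/2$. So if $J_P(m)>2T+\log(1/\delta)$, the claim follows from Lemma 1(i).

Otherwise fix $f\in\operatorname{conv}\mathcal F$, and take $c$ from Lemma 1(ii) with $\eta=\delta$. By (B4), choose an average $\tilde f$ of $O(\delta^{-4})$ members of $\mathcal F$ with $(\bar P+Q_m)|f-\tilde f|\le\delta^2/2$. Apply (5) with $g=\max\{c-\tilde f,\delta\}/\delta$, rounding $c$ to accuracy $\delta^2/100$ and running (5) at half the tolerance. The resulting program lies in $\mathcal M(\ell+a,\kappa s)$, so its loss is at least $L_P(\ell+a,\kappa s)$. Undoing the rounding, we get
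$$\bar P\log g-\log Q_mg\le\epsilon-\delta/2 .$$
Replacing $\tilde f$ by $f$ changes the left side by at most $\delta/2$. Hence $\bar P\log(c-f)-\log(c-Q_mf)\le\epsilon$. This says that
$$Q_mf\le\Psi_P(c)\le R_P(\epsilon,f)+\delta .$$
Lemma 1(iii) finishes the proof. ∎

*Proof of Theorem 2.* Write $\mathcal A_j=\mathcal A_P(\ell_j,s_j,b)$ and $\epsilon_j=b-L_P(\ell_j,s_j)$. The sequence $\epsilon_j$ is nondecreasing. Put $\eta=\delta^2/16$ and $E=1+\log(2/\delta)$. Apply Theorem 1 to a minimizer at scale $j-1$, and Lemma 8 at scale $j$, both at tolerance $\eta$. For $j\ge1$ they give
$$\mathcal B_P(\epsilon_{j-1}-\eta)\subset_\eta\mathcal A_j\subset_\eta\mathcal B_P(\epsilon_{j+1}+\eta). \tag{7}$$
The conclusion of the theorem holds in each of three cases.

*Case 1: $\epsilon_j<0$.* Both sets are empty.

*Case 2: $\epsilon_{j-1}\ge E$.* By Lemma 1(i) and the left inclusion in (7), every law is within $\delta$ of each of the two sets.

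*Case 3: $\epsilon_{j-1}\ge0$ and $\epsilon_{j+1}-\epsilon_{j-1}\le\eta$.* By (7) and Lemma 1(i),
$$\mathcal A_j\subset_\eta\mathcal B_P(\epsilon_j+2\eta)\subset_{\sqrt\eta}\mathcal B_P(\epsilon_j).$$
If $\epsilon_j\ge2\eta$, then also $\mathcal B_P(\epsilon_j)\subset_{\sqrt\eta}\mathcal B_P(\epsilon_j-2\eta)\subset_\eta\mathcal A_j$. If $\epsilon_j<2\eta$, the members of $\mathcal B_P(\epsilon_j)$ are within $\sqrt\eta$ of $\bar P$. The set $\mathcal A_j$ is nonempty, and its members are within $\eta+\sqrt{2\eta}$ of $\bar P$. In both subcases the total error is at most $4\sqrt\eta=\delta$.

The remaining indices are $j=0$, the first $j$ with $\epsilon_j\ge0$, and those with $0\le\epsilon_{j-1}<E$ and $\epsilon_{j+1}>\epsilon_{j-1}+\eta$. By monotonicity, each parity class contains at most $E/\eta+1$ indices of the last kind. ∎

### D.3 Proof of Theorem 3

The next two lemmas show that one bit of model is worth $(\ln2)/n$ of training loss.

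**Lemma 9 (Attainable saving).** *Let Assumption 1 hold at tolerance $\eta$, and let $n$ exceed a sufficiently large fixed power of $1/\eta$. Suppose that every axis-parallel cube of side $2d\eta^{-2}T^{-1/2}$ has $P$-mass at most $\eta^3/n$. Fix $m_0\in\mathcal M(\ell_0,s_0)$ and $0\le r\le\log_2(1/\eta)$. With probability at least $1-3\eta$, there is a denoiser $m_1$ with*
$$J_{P_n}(m_1)\le J_{P_n}(m_0)-r\ln2+O(\eta\log(1/\eta))$$
*that uses at most $\ell_0+(1+2\eta)rn+\eta n+a_\eta$ bits and $\kappa_\eta(s_0+n)$ operations.*

*Proof.* Replace $m_0$ by $\Pi m_0$. Its loss does not increase and is now at most $2T$. Let $Q$ be its output law.

**Cells.** Let $\varrho$ be the power of two in $[d\eta^{-2}T^{-1/2},\,2d\eta^{-2}T^{-1/2})$. Put $\bar X=\Pi(X+T^{-1/2}Z)$, so that $\mathbb E\|\bar X-X\|_1\le dT^{-1/2}$. Shift the grid of side $\varrho$ by $(i\varrho/M)(1,\dots,1)$, where $M=\lceil d\eta^{-2}\rceil$ and $i$ is uniform on $\{0,\dots,M-1\}$. The shifted grid separates $X$ from $\bar X$ with probability at most
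$$dT^{-1/2}/\varrho+d/M\le2\eta^2 .$$
Before sampling, fix a shift that satisfies this bound.

Call a cell *occupied* if it contains a sample point. Each cell is occupied with probability at most $\eta^3$. By Markov's inequality, with probability at least $1-3\eta$ both of the following hold:

- for $X\sim P_n$, the points $X$ and $\bar X$ lie in different cells with probability at most $\eta$;
- the occupied cells have total $Q$-mass at most $\eta^2$.

Fix such a sample $X_1,\dots,X_n$.

**A filter.** Choose a power of two $G$ with $\mu=n/G\in[\eta^{-3},2\eta^{-3})$, and let $k=\lceil(1+\eta)\mu\rceil$. Draw two independent hash functions on the cells meeting $\mathbb B$, each uniform and $(k+1)$-wise independent. The first assigns one of $G$ buckets. The second assigns a fingerprint in $\mathbb F_2^{k+\lceil r\rceil}$. Truncated random polynomials of degree at most $k$ over a binary field provide such functions, with seeds of $O(k(d\log N+k+\log n))$ bits.

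Give bucket $j$ an integer $r_j\in\{\lfloor r\rfloor,\lceil r\rceil\}$, so that the average of the $r_j$ lies in $[r-\eta,r]$. A bucket is *overloaded* if it holds more than $k$ occupied cells. Given the bucket of an occupied cell, Chebyshev's inequality shows that it is overloaded with probability at most $1/(\eta^2\mu)\le\eta$.

For each bucket that is not overloaded, store $r_j$ linearly independent vectors orthogonal to the fingerprints of its occupied cells. They exist by a dimension count. Choose them by a fixed rule that depends only on those fingerprints. Mark overloaded buckets by storing zero vectors. The table has at most
$$rG(k+\lceil r\rceil)\le(1+2\eta)rn\quad\text{bits.}$$

Define $v(x)=1$ if the cell of $x$ falls in an overloaded bucket. Otherwise, if it falls in bucket $j$, let $v(x)=2^{r_j}$ when its fingerprint is orthogonal to the stored vectors, and $v(x)=0$ when it is not. Then $0\le v\le2/\eta$, and $v\ge1$ on occupied cells.

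**The saving.** We take expectations over the hash functions. The fingerprint of an unoccupied cell is independent of any $k$ others, so $\mathbb Ev=1$ on such a cell. For a sample point,
$$\mathbb E\log v(X_i)\ge(1-\eta)(r-\eta)\ln2 .$$
Put $g=\eta+v$. The two properties of the sample give
$$\bar P_n\log g\ge\frac1n\sum_i\log v(X_i)-\eta\log(2/\eta^2),\qquad\mathbb E\log Qg\le\mathbb E\,Qg-1\le3\eta .$$
Hence some choice of hash functions satisfies
$$\bar P_n\log g-\log Qg\ge r\ln2-O(\eta\log(1/\eta)).$$
Apply (5), at tolerance $\eta$, to the law $P_n$ and the weight $g/\eta$. That inequality needs no regularity of the weight. Apart from $m_0$ and the table, the program takes at most $\eta n+a_\eta$ bits. One evaluation of $g$ takes $nN^{O(1)}$ operations. ∎

**Lemma 10 (Largest possible saving).** *Fix $\ell$, $\eta\le1/2$ and a denoiser $m_0$ with $J_P(m_0)\le I_P+\eta^4/12$. With probability at least $1-2\eta$, every denoiser $m$ with a program of at most $\ell$ bits satisfies*
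$$J_{P_n}(m)\ge J_{P_n}(m_0)-\frac{\ell\ln2+\log(1/\eta)}{n}-\eta .$$

*Proof.* Let $p_x$ be the density of the data path given $X=x$, and let $p$ be its average over $P$. Let $q_m$ be the density of the sampler path. Write $J_x$ for the loss under the point mass at $x$, and put
$$\xi_m(x)=J_x(m)-\mathrm{KL}(p_x\|p).$$
By (B2), $J_x(m)\ge\mathrm{KL}(p_x\|q_m)$. Jensen's inequality then gives $e^{-\xi_m(x)}\le\int p_xq_m/p$, and so $Pe^{-\xi_m}\le1$. Apply Markov's inequality and a union bound over at most $2^\ell$ programs. With probability at least $1-\eta$, all of them satisfy
$$nP_n\xi_m\ge-\ell\ln2-\log(1/\eta).$$

Now let $\xi=\xi_{m_0}$ and $\Delta=P\xi=J_P(m_0)-I_P$. We have
$$P(e^{-\xi}-1+\xi)\le\Delta,\qquad e^{-\xi}-1+\xi\ge\tfrac13\min\{\xi^2,|\xi|\}.$$
Thus $P|\xi|\le3\Delta+\sqrt{3\Delta}\le\eta^2$. So $P_n\xi\le\eta$ with probability at least $1-\eta$. The claim follows from $J_{P_n}(m)-J_{P_n}(m_0)=P_n\xi_m-P_n\xi$. ∎

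*Proof of Theorem 3.* Let $\eta$ be a power of two comparable to a sufficiently small constant times $\delta^2$. For large $C$, the hypotheses imply those of Lemmas 2 and 9, and for part 2 those of Lemma 10. They also give $\ell_0+2a_\eta\le\min\{\eta n,\ell\}$ and $\kappa\ge\kappa_\eta^2$. The total failure probability is at most $6\eta\le\delta$.

*Part 1.* If $\ell\le10\eta n$, let $m_1=m_0$. Otherwise take $m_1$ from Lemma 9 with $r=(\ell/n-5\eta)/(1+2\eta)$. In both cases $m_1$ has at most $\ell-a_\eta$ bits, and
$$J_{P_n}(m_1)\le J_{P_n}(m_0)-(\ell/n)\ln2+O(\eta\log(1/\eta)).$$
Let $\nu\in\mathcal B_P(\hat\epsilon-\delta)$. By Lemma 2, it is within $3\eta$ of some $\nu'\in\mathcal B_{P_n}(\hat\epsilon-\delta+\eta)$. Apply Theorem 1 at tolerance $\eta$ to $m_1$ and $\nu'$. We obtain $m'\in\mathcal M(\ell,s)$ with $d_{\mathcal F}(Q_{m'},\nu)\le4\eta$ and
$$J_{P_n}(m')\le b-\delta+O(\eta\log(1/\eta))\le b .$$

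*Part 2.* Lemma 10, applied at length $\ell+a_\eta$, gives
$$L_{P_n}(\ell+a_\eta,\kappa_\eta s)\ge J_{P_n}(m_0)-(\ell/n)\ln2-O(\eta).$$
Lemma 8 for the law $P_n$, followed by Lemma 2, now yields
$$\mathcal A_{P_n}(\ell,s,b)\subset_\eta\mathcal B_{P_n}\big(\hat\epsilon+O(\eta)\big)\subset_{3\eta}\mathcal B_P(\hat\epsilon+\delta).$$
None of the events used depends on $b$, so both parts hold for all budgets at once. ∎
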